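# Linear Speedup of Distributed Training using Gradient Combiner

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed stochastic gradient descent (SGD) needs a rule for merging the updates of $k$ hosts. The Gradient Combiner (GC) of Gill et al. adds to the running result only the part of each update that is orthogonal to it. Their theorem shows that the expected progress of the combined step is at least that of one gradient, and that its second moment is at most that of $k$ gradients together. This gives convergence, but the guarantee deteriorates as hosts are added.

This paper determines the worst-case progress of GC up to an absolute constant, in terms of the noise orthogonal to the true gradient. When that noise is a constant fraction of the bound $\sigma$, GC with $H$ local steps per round finds an $\varepsilon$-stationary point of a smooth nonconvex loss in $O(\varepsilon^{-2}+\sigma^2/(kH\varepsilon^4))$ rounds. For $H=1$ this is minimax optimal, and it improves by a factor of $k^2$ on the leading term that the earlier theorem implies. Appending one random sign to each update makes the condition on the noise unnecessary. Without the sign, we prove a matching lower bound at every level of orthogonality up to a constant. We also show that the assumption behind the convergence proof of Adasum, the successor of GC, can fail, and that Adasum can diverge on a convex loss.

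## 1 Introduction

Large models are commonly trained by letting several hosts run SGD and periodically merging their updates. Averaging the updates shortens the step, and summing them can overshoot. Gill et al. [1] proposed GC, which merges by orthogonal projection. They observed that it preserves the accuracy of sequential SGD on 32 hosts without a change of learning rate.

Their convergence theorem does not account for this observation. For independent copies $g_1,\dots,g_k$ of a stochastic gradient $g$ with mean $\mu$, it shows that the combined vector $h$ satisfies

$$\langle\mu,\mathbb Eh\rangle\ge\|\mu\|^2,\qquad \mathbb E\|h\|^2\le k\,\mathbb E\|g\|^2. \tag{1}$$

These estimates allow $k$ hosts to need $k$ times more rounds than one host. The later analysis of Adasum [2] also gives no rate, and it assumes that the expected output is a descent direction.

The obstacle to a better bound is that GC discards whatever is parallel to its running result. If that result lines up with $\mu$, further hosts contribute no progress. We show that noise orthogonal to $\mu$ limits the time spent in this state. If the variance is at most $\sigma^2$ and the orthogonal part of $g$ has mean length at least $\tau$, then

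$$\langle\mu,\mathbb Eh\rangle\ \ge\ \|\mu\|^2\max\left\{1,\ \min\left\{\frac{k\tau^2}{100\sigma^2},\ \frac{\sqrt k\,\tau}{10\|\mu\|}\right\}\right\}. \tag{2}$$

The inequality holds in every dimension and needs no symmetry, boundedness or higher moments. Each term is sharp up to a constant.

From (2) we derive linear speedup for GC at the sequential learning rate, including when hosts take local steps. We then find the worst-case round complexity of GC as a function of orthogonality, and its exact limiting progress when the noise is spread over many directions. Finally, we show that even the first inequality in (1) fails for Adasum.

Section 2 fixes the assumptions and Section 3 gives the algorithm. Section 4 states the main results, and Section 5 compares them with earlier guarantees and with lower bounds. Sections 6 and 7 discuss related work and conclude. All proofs are in the Appendix.

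## 2 Background

We recall the optimization model (Section 2.1) and the two merging rules (Section 2.2).

### 2.1 Stochastic Gradient Descent

The loss $L:\mathbb R^d\to\mathbb R$ has a $\beta$-Lipschitz gradient, and the initial model satisfies $L(w_0)-\inf L\le\Delta$. A query at $w$ uses fresh randomness and returns a vector $g$ with

$$\mathbb Eg=\nabla L(w),\qquad \mathbb E\|g-\nabla L(w)\|^2\le\sigma^2,$$

where $\sigma>0$. As in the theorem of [1], all hosts sample from the same distribution. We say that $T$ rounds *reach accuracy* $\varepsilon$ if

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla L(w_t)\|\le\varepsilon.$$

A uniformly chosen iterate is then $\varepsilon$-stationary in expectation. We assume $\varepsilon^2\le2\beta\Delta$, since otherwise $w_0$ already suffices.

### 2.2 Combining Gradients

Let $P_x$ be the orthogonal projection onto the line through $x$, with $P_0=0$. The rule of [1] is

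$$h_0=0,\qquad h_l=h_{l-1}+(I-P_{h_{l-1}})g_l,\qquad GC(g_1,\dots,g_k)=h_k.$$

Gill et al. prove (1) and deduce convergence from the pseudogradient theorem of Polyak and Tsypkin [3]. That deduction uses bounded gradients and a loss whose gradient vanishes only at the optimum.

Adasum [2] uses the symmetric operation

$$\operatorname{Ada}(x,y)=x+y-\tfrac12(P_xy+P_yx)$$

at every internal node of a balanced binary tree with $k$ leaves.

## 3 Distributed Training

This section gives the training procedure (Section 3.1) and the parameter that governs its speed (Section 3.2).

### 3.1 Overview of the Algorithm

Let $\gamma$ be the learning rate and $H$ the number of local steps. Put $\sigma_H=\sigma/\sqrt H$.

> **Algorithm 1.** In round $t$:
>
> 1. Each host $i$ runs $H$ steps of SGD from $w_t$ with learning rate $\gamma$. Let $\delta_i$ be the average of its $H$ stochastic gradients.
> 2. In the *plain* version, the host submits $v_i=\delta_i$. In the *padded* version, it submits $v_i=(\delta_i,\pm\sigma_H)\in\mathbb R^{d+1}$ with an independent uniform sign.
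> 3. The hosts compute $h=GC(v_1,\dots,v_k)$, discard the extra coordinate if there is one, and set $w_{t+1}=w_t-\gamma Hh$.

GC commutes with scaling, so the plain version simply combines the displacements of the hosts. There is no separate server learning rate.

### 3.2 Orthogonality

Condition on $w_t$, and let $v_i^\perp$ be the part of $v_i$ orthogonal to its mean. We say that a run has *orthogonality* $\rho\in[0,1]$ if

$$\mathbb E\|v_i^\perp\|\ge\rho\,\sigma_H$$

whenever that mean is nonzero. Every run has orthogonality $0$. Every padded run has orthogonality $1$, because the extra coordinate is orthogonal to the mean.

For the plain version with $H=1$, this is a condition on the gradient noise alone. For general $H$, Appendix A.3 derives it whenever the noise is not concentrated near a line.

## 4 Gradient Combiner

We first strengthen (1) (Section 4.1) and then turn the result into a convergence rate (Section 4.2).

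### 4.1 Progress in One Round

Define the *gain* of GC as $a=\langle\mu,\mathbb Eh\rangle/\|\mu\|^2$. For comparison, averaging has gain $1$ and summing has gain $k$.

**Theorem 1.** *Let $g_1,\dots,g_k$ be independent, with common mean $\mu\ne0$ and $\mathbb E\|g_l-\mu\|^2\le\sigma^2$. Let $\tau\ge0$ satisfy $\mathbb E\|(I-P_\mu)g_l\|\ge\tau$ for all $l$. Put $h=GC(g_1,\dots,g_k)$ and $D=\langle\mu,\mathbb Eh\rangle$. Then*

$$\sqrt k\,\tau\|\mu\|\le5\big(D+\sigma\sqrt D\big),\qquad \mathbb E\|h\|^2\le D+k\sigma^2, \tag{3}$$

*and*

$$\max\left\{1,\min\left\{\frac{k\tau^2}{100\sigma^2},\frac{\sqrt k\,\tau}{10\|\mu\|}\right\}\right\}\ \le\ a\ \le\ \min\left\{k,\ 1+\frac{\sqrt k\,\sigma}{\|\mu\|}\right\}. \tag{4}$$

*The lower bound is sharp. For $0\le\tau\le\sigma$ and $M>0$, the infimum of $a$ over such i.i.d. vectors in $\mathbb R^2$ with $0<\|\mu\|\le M$ is at most $1+\min\{k\tau^2/\sigma^2,\ \sqrt k\,\tau/M\}$.*

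The case $\tau=0$ already contains (1). When $\tau$ is a constant fraction of $\sigma$, the two sides of (4) agree up to a constant for every distribution. The gain then grows like $k$ until $k\approx\sigma^2/\|\mu\|^2$, and like $\sqrt k$ afterwards.

When the noise is spread over many directions, the transition can be computed exactly.

**Theorem 2.** *Consider a sequence of i.i.d. instances with $\mu\ne0$ and $k\to\infty$. Suppose that the covariance of $g$ has trace $\sigma^2$ and largest eigenvalue $o(\sigma^2)$, that $\mathbb E\|g-\mu\|^4=o(k\sigma^4)$, and that $k\|\mu\|^2/\sigma^2\to\kappa<\infty$. Then*

$$\frac ak\ \longrightarrow\ \frac{I_1(2\sqrt\kappa)}{\sqrt\kappa\,I_0(2\sqrt\kappa)},$$

*where $I_0,I_1$ are the modified Bessel functions and the limit is read as $1$ at $\kappa=0$.*

The limit is $1-\kappa/2+O(\kappa^2)$. Thus, when noise dominates, GC retains almost all the progress of $k$ summed gradients.

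### 4.2 Convergence Rate

For a target accuracy $\varepsilon$, put

$$a_\varepsilon=\max\left\{1,\min\left\{k\rho^2,\frac{\sqrt k\,\rho\,\sigma_H}{\varepsilon}\right\}\right\},\qquad \gamma=\frac1{11000\,\beta}\min\left\{\frac1H,\frac{a_\varepsilon\varepsilon^2}{k\sigma^2}\right\}. \tag{5}$$

**Theorem 3.** *There is an absolute constant $C$ such that, for all $k,H\ge1$, a run of Algorithm 1 with orthogonality $\rho$ and learning rate (5) reaches accuracy $\varepsilon$ whenever*

$$T\ge C\left(\frac{\beta\Delta}{\varepsilon^2}+\frac{\beta\Delta\,k\sigma^2}{Ha_\varepsilon^2\varepsilon^4}\right).$$

*In particular, for $\rho>0$ the number of rounds needed is*

$$O\left(\frac{\beta\Delta}{\rho^2\varepsilon^2}+\frac{\beta\Delta\,\sigma^2}{\rho^4kH\varepsilon^4}\right). \tag{6}$$

*The padded version satisfies (6) with $\rho=1$ under the assumptions of Section 2.1 alone.*

Suppose that $\rho=1$ and $kH\le\sigma^2/\varepsilon^2$. Then $\gamma=\varepsilon^2/(11000\beta\sigma^2)$, which depends on neither $k$ nor $H$. The total number of stochastic gradients is $O(\beta\Delta\sigma^2/\varepsilon^4)$. Both the learning rate and the sample count are therefore those of sequential SGD, in agreement with the experiments of [1].

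The speedup extends to convergence to the optimal value under the Polyak–Łojasiewicz condition [4].

**Corollary 4.** *Suppose that $\|\nabla L\|^2\ge2\lambda(L-\inf L)$ with $0<\lambda\le\beta$, and that all runs have orthogonality $\rho>0$. For $0<\epsilon'\le\Delta/2$, Algorithm 1 with restarts returns a point with $L-\inf L\le\epsilon'$, with probability at least $0.9$, after*

$$O\left(\frac{\beta}{\rho^2\lambda}\log^5\frac\Delta{\epsilon'}+\frac{\beta\sigma^2}{\rho^4kH\lambda^2\epsilon'}\right)$$

*rounds.*

## 5 Evaluation

Our evaluation is analytical. We compare with known bounds (Section 5.1), and then examine the role of orthogonality (Section 5.2) and of the reduction rule (Section 5.3).

### 5.1 Comparing With Known Guarantees

Table 1 takes $H=1$. Its first row is obtained by inserting (1) into the standard analysis of SGD [5], with $\mathbb E\|g\|^2\le G^2$. No rate is stated in [1].

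| Result | Gain | Rounds |
|---|---|---|
| GC [1] | at least $1$ | $O(k\beta\Delta G^2/\varepsilon^4)$ |
| Adasum [2] | assumed positive | no rate |
| GC, padded or with constant $\rho$ | $\Theta(\min\{k,1+\sqrt k\sigma/\Vert\mu\Vert\})$ | $O(\beta\Delta/\varepsilon^2+\beta\Delta\sigma^2/(k\varepsilon^4))$ |

*Table 1: Guarantees for $k$ hosts.*

The last row is minimax optimal. Suppose that $\varepsilon^2$ is at most a small constant times $\beta\Delta$ and that the dimension is large enough. Then every randomized algorithm needs $\Omega(\beta\Delta\sigma^2/\varepsilon^4)$ stochastic gradients in the worst case [6, Theorem 3]. It also needs $\Omega(\beta\Delta/\varepsilon^2)$ query points, even with exact gradients [7]. A round with $H=1$ uses one query point and $k$ gradients. For general $H$, the first lower bound shows that our sample count is optimal when $\rho$ is constant and $kH\le\sigma^2/\varepsilon^2$.

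### 5.2 Impact of Orthogonality

The fourth power of $\rho$ in (6) cannot be improved.

**Theorem 5.** *Fix $k\ge1$, $\rho\in[0,1/2]$ and $\beta,\Delta,\sigma>0$. For every sufficiently small $\varepsilon$ and every constant learning rate, there is an instance with a convex quadratic loss on $\mathbb R^2$ and orthogonality $\rho$ on which plain GC with $H=1$ needs*

$$T\ge10^{-7}\,\frac{\beta\Delta\sigma^2}{\varepsilon^4}\min\left\{k,\frac1{k\rho^4}\right\}$$

*rounds to reach accuracy $\varepsilon$.*

For small $\varepsilon$ we have $a_\varepsilon=\max\{1,k\rho^2\}$, so this matches Theorem 3. With the best constant learning rate, the worst-case speedup of plain GC over one host is therefore

$$\Theta\big(\max\{1/k,\ k\rho^4\}\big).$$

Adding hosts hurts until $k\approx\rho^{-2}$ and helps linearly from then on. The case $\rho=0$ shows that no speedup theorem for plain GC can follow from smoothness and bounded variance alone.

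### 5.3 Impact of the Reduction Rule

The analysis in [2, Appendix A.3] bounds the rotation of the mean by about $0.108\pi$ per level of the tree. This guarantees descent for up to four levels. For deeper trees, that analysis assumes that the total angle stays acute. The assumption is false in general.

**Theorem 6.** *For every $k=2^n$ with $n\ge14$, there is a distribution on three points of $\mathbb R^2$, with mean $\mu$, such that the Adasum output $Y$ of $k$ independent samples satisfies $\langle\mu,\mathbb EY\rangle<0$.*

*Moreover, the loss $L(w)=\sqrt{1+\|w\|^2}$ on $\mathbb R^2$ has bounded unbiased stochastic gradients for which Adasum satisfies $\|w_t\|\to\infty$ almost surely. This holds for every $w_0\ne0$ and all sufficiently small positive learning rates with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$.*

Theorem 3 applies to GC on the same instance. We have not tried to minimize the number of hosts in the example.

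## 6 Related Work

The closest works are [1] and [2]. The expression for the gain as a sum of squared sines is present in the induction of [1], where those terms are bounded below by zero. Our Theorem 1 finds how large their sum must be.

Linear and square-root scaling of the learning rate were proposed in [8, 9], and the ratio $\sigma^2/\|\mu\|^2$ is the gradient noise scale of [10]. Theorems 1 and 2 show that GC moves from the first scaling to the second at that scale, without estimating it.

The optimal rate is already attained by mini-batch SGD [5], and by local SGD with a separate server learning rate [11]. Our contribution is to establish it for GC. We use the descent argument of [5] and a drift estimate of the kind common in the analysis of local SGD [11, 12]. Treating small and large learning rates with different quadratics is a standard device in lower bounds for specific algorithms; see [13].

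Other nonlinear updates are known to fail with unbiased gradients, including Adam [14] and multi-objective gradient manipulation [15]. Like the example in [14], our example for Adasum uses rare large gradients. Here they serve to rotate the mean at the last levels of the tree.

## 7 Conclusions

The speed of GC is governed by the noise orthogonal to the true gradient. With enough of it, or with one extra sign per host, GC has linear speedup at the sequential learning rate. Without it, additional hosts can slow training down.

Our rates assume a common data distribution and a combiner applied to the whole update. When GC is applied to each embedding vector separately, as in the system of [1], Theorem 1 holds for each vector. Theorem 5 covers constant learning rates and $H=1$. Heterogeneous data and lower bounds for general schedules are not treated here.

## A Appendix

### A.1 Proof of the Gain Bounds (Theorem 1)

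Let $e=\mu/\|\mu\|$. Let $u_l=h_l/\|h_l\|$, with $u_l=0$ if $h_l=0$. Define

$$\Pi_l=I-u_lu_l^T,\qquad z_l=\Pi_{l-1}g_l,\qquad q_l=\|\Pi_le\|^2=1-\langle u_l,e\rangle^2.$$

Then $h_n=\sum_{l\le n}z_l$, $q_0=1$ and $0\le q_l\le1$.

**First and second moments.** We have

$$\langle h_n,e\rangle=\|\mu\|\sum_{l=0}^{n-1}q_l+M_n,\qquad M_n=\sum_{l=1}^n\langle\Pi_{l-1}e,\,g_l-\mu\rangle, \tag{7}$$

and $M_n$ is a martingale. Hence $a=\sum_{l=0}^{k-1}\mathbb Eq_l\in[1,k]$, and $\mathbb EM_n^2\le\sigma^2a$. With $W=a\|\mu\|+\sigma\sqrt a$, this gives

$$\mathbb E|\langle h_n,e\rangle|\le W\qquad(n\le k).$$

Since $z_l$ is orthogonal to $h_{l-1}$,

$$\|h_n\|^2=\sum_{l\le n}\|z_l\|^2,\qquad\text{so}\qquad\mathbb E\|h_n\|^2\le a\|\mu\|^2+n\sigma^2. \tag{8}$$

This is the second inequality in (3). It also gives $D^2\le\|\mu\|^2(D+k\sigma^2)$. Solving the quadratic yields $D\le\|\mu\|^2+\sqrt k\sigma\|\mu\|$, which completes the upper bound in (4).

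**Orthogonal noise makes $h_n$ long.** From $g_l=z_l+\langle u_{l-1},g_l\rangle u_{l-1}$ we get

$$\|(I-P_\mu)g_l\|\le\|z_l\|+|\langle u_{l-1},g_l\rangle|\sqrt{q_{l-1}}.$$

By independence,

$$\sum_{l\le n}\mathbb E\big[\langle u_{l-1},g_l\rangle^2q_{l-1}\big]\le a(\|\mu\|^2+\sigma^2)\le W^2.$$

Sum the first inequality over $l\le n$ and take expectations. Cauchy–Schwarz and the identity in (8) give

$$\sqrt n\,\tau\le\mathbb E\|h_n\|+W. \tag{9}$$

**A small gain makes $h_n$ short.** We have

$$\|h_n\|=\big(\langle u_n,e\rangle^2+q_n\big)\|h_n\|\le|\langle h_n,e\rangle|+q_n\|h_n\|.$$

Using Cauchy–Schwarz, $q_n^2\le q_n\le1$ and (8),

$$\mathbb E\|h_n\|\le W+\sqrt{\mathbb Eq_n}\,\big(\sqrt a\|\mu\|+\sqrt n\sigma\big)\le W+a\|\mu\|+\sigma\sqrt{n\,\mathbb Eq_n}. \tag{10}$$

**Choice of $n$.** Note that $\tau\le\sigma$. If $k\le25$, then $\sqrt k\tau\le5\sigma\le5W$.

Now let $k>25$. There are at least $k/2$ integers in $[\lfloor k/2\rfloor,k-1]$, so one of them, $n$, satisfies $\mathbb Eq_n\le2a/k$. Also $\sqrt{k/n}\le3/2$. Combine (9) with (10) and multiply by $\sqrt{k/n}$:

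$$\sqrt k\,\tau\le3W+\tfrac32a\|\mu\|+\sigma\sqrt{2a}\le5W.$$

Multiplying by $\|\mu\|$ gives the first inequality in (3). One of the two terms of $W$ is at least $\sqrt k\tau/10$, which gives the lower bound in (4).

**Sharpness.** Take $g=\mu\pm\sigma v$ with a uniform sign, where $v$ is a unit vector whose angle with $e$ has sine $\tau/\sigma$. Let $\mu\to0$ along $e$. By (8), $\|h_l\|\ge\|g_1\|$ for $l\ge1$, so the recursion is continuous in this limit. At $\mu=0$ we have $h_l=g_1$ for all $l\ge1$. Hence $a\to1+(k-1)\tau^2/\sigma^2$.

Next take $\|\mu\|=M$ and $g=\mu\pm\tau v$ with $v\perp e$. The variance is $\tau^2$, so the upper bound in (4) gives $a\le1+\sqrt k\tau/M$. ∎

### A.2 Proof of the Limiting Gain (Theorem 2)

Scale so that $\sigma=1$, and let $\lambda_{\max}=o(1)$ be the largest eigenvalue of the covariance. Define

$$A_k(r)=\int_0^rq_{\lfloor ks\rfloor}\,ds,\qquad 0\le r\le1.$$

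This function is $1$-Lipschitz, $0\le A_k(r)\le r$, and $a/k=\mathbb EA_k(1)$.

In (7), Doob's inequality gives $\mathbb E\max_nM_n^2\le4k\lambda_{\max}=o(k)$. By (8),

$$\|h_n\|^2=\sum_{l\le n}\|g_l\|^2-\sum_{l\le n}\langle u_{l-1},g_l\rangle^2.$$

The second sum increases with $n$ and has expectation at most $k(\|\mu\|^2+\lambda_{\max})=o(k)$. The first has mean $n(1+\|\mu\|^2)$ and variance $o(k^2)$. By Kolmogorov's inequality, $\max_n\big|\|h_n\|^2-n\big|/k\to0$ in probability.

Insert these estimates and (7) into $q_n=1-\langle h_n,e\rangle^2/\|h_n\|^2$. For each fixed $r_0>0$ we obtain

$$A_k'(r)=1-\kappa A_k(r)^2/r+E_k(r)\quad\text{for almost every }r\in[r_0,1],$$

where $\sup|E_k|\to0$ in probability.

For $\kappa>0$, let $F(r)=I_0(2\sqrt{\kappa r})=\sum_j(\kappa r)^j/(j!)^2$. Then $(rF')'=\kappa F$. Therefore $A=rF'/(\kappa F)$ solves $A'=1-\kappa A^2/r$ and satisfies $0\le A(r)\le r$. For $\kappa=0$, take $A(r)=r$.

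Both $A_k$ and $A$ are nonnegative, so the derivative of $|A_k-A|$ is at most $|E_k|$ almost everywhere on $[r_0,1]$. Thus $|A_k(1)-A(1)|\le r_0+\sup|E_k|$. Since $r_0$ is arbitrary, $A_k(1)\to A(1)$ in probability, and in mean by boundedness. Finally, $I_0'=I_1$ identifies $A(1)$ with the stated limit. ∎

### A.3 Convergence Proof (Theorem 3 and Corollary 4)

Put $\alpha=\gamma H$ and $\theta=\alpha\beta\le1/8$. Write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Condition on $w_t=w$, and let $\mu=\nabla L(w)$ and $\nu=\mathbb E\delta_i$.

**Local steps.** Let $y_0=w,\dots,y_H$ be the iterates of one host, and let $r=\max_j\|y_j-w\|_2$. The noise terms are martingale differences, so smoothness gives $r\le\alpha\|\mu\|+\theta r+\alpha\sigma_H$. Also $\|\nu-\mu\|\le\beta r$ and $\|\mu\|\le\|\nu\|+\|\nu-\mu\|$. Together these yield

$$\|\nu-\mu\|\le\frac{\theta}{1-2\theta}(\|\nu\|+\sigma_H)\le\tfrac43\theta(\|\nu\|+\sigma_H). \tag{11}$$

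Let $\bar y_j$ be the iterates of exact gradient descent from $w$, and let $\bar r=\max_j\|y_j-\bar y_j\|_2$. In the same way, $\bar r\le\theta\bar r+\alpha\sigma_H$, so $\bar r\le\frac87\alpha\sigma_H$. Since $\delta_i=(w-y_H)/\alpha$, its variance is at most $(\frac87\sigma_H)^2$. With or without padding, $v_i$ has variance at most $4\sigma_H^2$.

**One round.** Extend $\mu$ and $\nu$ by a zero coordinate in the padded case. Put $D=\langle\nu,\mathbb Eh\rangle$ and $V=D+4k\sigma_H^2$. Theorem 1 gives

$$\|\nu\|^2\le D,\qquad \sqrt k\rho\sigma_H\|\nu\|\le5\big(D+2\sigma_H\sqrt D\big),\qquad\mathbb E\|h\|^2\le V. \tag{12}$$

These also hold when $\nu=0$, since $\|h\|^2\le\sum\|v_i\|^2$. By (11) and Cauchy–Schwarz,

$$\|\nu-\mu\|\le\tfrac32\theta\sqrt{\|\nu\|^2+4\sigma_H^2}\le\tfrac32\theta\sqrt V.$$

Hence $\langle\mu,\mathbb Eh\rangle\ge D-\frac32\theta V$. Discarding the extra coordinate preserves this inner product and does not lengthen $h$. Smoothness now gives

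$$\mathbb EL(w_{t+1})\le L(w)-\alpha D+2\alpha\theta V\le L(w)-\tfrac34\alpha D+8\alpha\theta k\sigma_H^2.$$

**All rounds.** Let $\bar D$ and $\bar N$ be the averages over $t<T$ of the unconditional expectations of $D$ and $\|\nu\|$. Summing the last inequality gives

$$\bar D\le\frac{2\beta\Delta}{\theta T}+11\,\theta k\sigma_H^2.$$

By (5), $\theta=\min\{1,a_\varepsilon\varepsilon^2/(k\sigma_H^2)\}/11000$. With $C=2.2\cdot10^7$, the hypothesis on $T$ implies $T\ge2000\beta\Delta/(\theta a_\varepsilon\varepsilon^2)$. Therefore $\bar D\le a_\varepsilon\varepsilon^2/500$.

If $a_\varepsilon=1$, then $\bar N\le\sqrt{\bar D}\le\varepsilon/2$. Otherwise $a_\varepsilon\le k\rho^2$ and $a_\varepsilon\le\sqrt k\rho\sigma_H/\varepsilon$. Then (12) and Jensen's inequality give

$$\bar N\le\frac{5\big(\bar D+2\sigma_H\sqrt{\bar D}\big)}{\sqrt k\rho\sigma_H}\le5\left(\frac1{500}+\frac2{\sqrt{500}}\right)\varepsilon\le\frac\varepsilon2.$$

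Since $a_\varepsilon\le k$ and $\min\{1,x^2\}\le x$, we have $\theta\sigma_H\le\varepsilon/11000$. By (11), the average of $\mathbb E\|\nabla L(w_t)\|$ is at most $\frac76\bar N+\frac43\theta\sigma_H\le\varepsilon$.

Bound (6) follows from $a_\varepsilon^{-2}\le k^{-2}\rho^{-4}+\varepsilon^2/(k\rho^2\sigma_H^2)$. ∎

**Proof of Corollary 4.** Let $J=\lceil\log_2(\Delta/\epsilon')\rceil$. For $j=J,\dots,1$, run Theorem 3 with gap bound $2^j\epsilon'$ and accuracy $\sqrt{\lambda2^j\epsilon'}/(20j^2)$, and restart from a uniformly chosen iterate.

Suppose the gap bound is valid at the start of stage $j$. By Markov's inequality, the chosen iterate has squared gradient norm at most $\lambda2^j\epsilon'$, except with probability $1/(20j^2)$. Its gap is then at most $2^{j-1}\epsilon'$. The failure probabilities sum to less than $0.1$. By (6), stage $j$ takes

$$O\left(\frac{\beta j^4}{\rho^2\lambda}+\frac{\beta\sigma^2j^82^{-j}}{\rho^4kH\lambda^2\epsilon'}\right)$$

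rounds. Summing over $j$ proves the claim. ∎

**Orthogonality with local steps.** Suppose that, for some $\rho_0\in(0,1]$, the noise $\xi=g-\nabla L(w)$ satisfies $\mathbb E\|(I-P_u)\xi\|\ge\rho_0\sigma$ for every $w$ and every unit vector $u$. We claim that the plain version has orthogonality

$$\rho=\frac{\rho_0}{16\log(4/\rho_0)}$$

for every $H$, provided $\theta\le\rho/2$. Under (5), this proviso holds whenever $\varepsilon\le\rho\sigma_H$.

Let $X=\sum_{j<H}(I-P_\nu)\xi_j$ be the projected noise of one host. Let $S=(\sum_j\|(I-P_\nu)\xi_j\|^2)^{1/2}$ and $b=\sigma\sqrt H$. Then $\mathbb ES\ge\rho_0b$ and $\mathbb ES^2\le b^2$.

Burkholder's weak-type inequality [16] states that a finite martingale in a Hilbert space, with final value $X$ and square function $S$, satisfies $\Pr(S\ge s)\le2\mathbb E\|X\|/s$. Integrate the tail of $S$. Use the bound $1$ below $\rho_0b/4$, the bound $b^2/s^2$ above $4b/\rho_0$, and Burkholder's bound in between. This gives

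$$\rho_0b\le\tfrac12\rho_0b+4\log(4/\rho_0)\,\mathbb E\|X\|,$$

so $\mathbb E\|X\|\ge2\rho b$.

The difference between $\delta_i^\perp$ and $X/H$ is a projection of the centered version of $H^{-1}\sum_{j<H}\nabla L(y_j)$. Its $L^2$ norm is at most $\beta\bar r\le\frac87\theta\sigma_H$. Hence $\mathbb E\|\delta_i^\perp\|\ge(2\rho-\frac87\theta)\sigma_H\ge\rho\sigma_H$. ∎

### A.4 Proof of the Lower Bound (Theorem 5)

Put $a_*=\max\{1,k\rho^2\}$, so that $k/a_*^2=\min\{k,1/(k\rho^4)\}$. All smallness conditions on $\varepsilon$ below are independent of the learning rate.

**The noise.** At a point with gradient $\mu$, let $e$ be the direction of $\mu$, or a fixed unit vector if $\mu=0$. Let $v$ be $e$ rotated by $\arcsin(2\rho)$, and let $v'$ be $v$ rotated by $\pi/2$. The stochastic gradient is

$$g=\mu+\tfrac\sigma2(\zeta v+\chi v').$$

Here $\zeta$ is a uniform sign. The independent variable $\chi$ equals $\pm k$ with probability $1/(2k^2)$ each, and is $0$ otherwise. The variance is $\sigma^2/2$. Jensen's inequality in $\chi$ gives $\mathbb E\|(I-P_e)g\|\ge\rho\sigma$.

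Consider $\mu=0$, with the gain defined as $\sum_{l<k}\mathbb Eq_l$. Until some $\chi$ is nonzero, we have $h_l=\pm\sigma v/2$ and $q_l=4\rho^2$ for $l\ge1$. A nonzero $\chi$ occurs among the first $k-1$ samples with probability at most $(k-1)/k^2\le1/4$. Consequently $a\le2+4k\rho^2\le6a_*$, and $3\sigma^2/16\le\mathbb E\|z_l\|^2\le\sigma^2/2$ for each $l$. Also $\|h_l\|\ge\|g_1\|\ge\sigma/2$.

There are finitely many outcomes, and the construction commutes with rotations. By continuity, there is $M>0$ such that $\|\mu\|\le M$ implies

$$a\le7a_*,\qquad k\sigma^2/6\le\mathbb E\|h\|^2\le k\sigma^2,\qquad\|h\|\ge\sigma/4.$$

Since $\|h\|^2\le\sum\|g_l\|^2$, there is also $B$ with $\|h\|\le B\max\{1,\|\mu\|/M\}$ for all $\mu$. Both $M$ and $B$ depend only on $k,\rho,\sigma$.

**A potential function.** Take $L(w)=\lambda\|w\|^2/2$ with $L(w_0)=\Delta$. The gradients satisfy $\mu_{t+1}=\mu_t-\eta h$, where $\eta=\gamma\lambda$, and $\|\mu_0\|=\sqrt{2\lambda\Delta}$.

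Suppose that $2\eta B\le r\le M/4$. Define $\Phi(\mu)=\phi(\|\mu\|)$ by

$$\phi(x)=\begin{cases}x^2,&x\le r,\\2r^2-(2r-x)^2,&r\le x\le2r,\\2r^2,&x\ge2r.\end{cases}$$

Then $0\le\phi'\le2r$, and $\nabla\Phi$ is $2$-Lipschitz. Write $x=\|\mu\|$ and $\Gamma=\mathbb E\Phi(\mu-\eta h)-\Phi(\mu)$.

If $x>M$, then $\eta\|h\|\le x/8$, so $\Gamma=0$. If $x\le M$, then $\Gamma\ge-\eta\phi'(x)ax-\eta^2\mathbb E\|h\|^2$. In both cases,

$$\Gamma\ge-14\eta a_*r\min\{x,2r\}-\eta^2k\sigma^2. \tag{13}$$

If $x\le r/2$, the step stays in the region where $\Phi$ is quadratic, and $\Gamma=-2\eta ax^2+\eta^2\mathbb E\|h\|^2$. Using this for $x\le r/2$ and (13) for $x>r/2$ gives, for all $x$,

$$\Gamma\ge\eta^2k\sigma^2\left(\frac16-\frac{7x}{3r}\right)-14\eta a_*rx. \tag{14}$$

Set $\gamma_*=10^4a_*\varepsilon^2/(\beta k\sigma^2)$.

**Case $\gamma>\gamma_*$.** Take $\lambda=\beta$, and suppose that some $T$ reaches accuracy $\varepsilon$. Put $r=\max\{100\varepsilon,2\eta B\}$ and $r_0=\min\{M/4,\|\mu_0\|/2\}$.

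If $r\le r_0$, then $\Phi(\mu_0)$ is the maximum of $\Phi$, so the expected increments have a nonpositive sum. Averaging (14) over the rounds gives $\eta k\sigma^2\le100a_*r\varepsilon$. For $r=100\varepsilon$, this contradicts $\gamma>\gamma_*$. For $r=2\eta B$, it reads $k\sigma^2\le200a_*B\varepsilon$, which fails for small $\varepsilon$.

If $r>r_0$ and $\varepsilon$ is small, then $\eta>r_0/(2B)$. In every round,

$$\|\mu_t\|+\|\mu_{t+1}\|\ge\min\{M,\ r_0\sigma/(8B)\}.$$

For $T\ge2$, the average gradient norm is at least one third of this constant. For $T=1$, it is $\|\mu_0\|$. Both exceed a small $\varepsilon$. Thus no $T$ reaches accuracy $\varepsilon$ in this case.

**Case $\gamma\le\gamma_*$.** Take $r=4\varepsilon$ and $\lambda=2r^2/\Delta$, so that $\|\mu_0\|=2r$ and $\eta=O(\varepsilon^4)$. For small $\varepsilon$ we have $\lambda\le\beta$, $2\eta B\le r\le M/4$ and $\eta k\sigma^2\le a_*r^2$.

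By (13), $\Gamma\ge-29\eta a_*r^2$. Hence $\mathbb E\Phi(\mu_t)\ge r^2$ for all $t\le1/(29\eta a_*)$. Since $\Phi(\mu)\le2r\|\mu\|$, those rounds have $\mathbb E\|\mu_t\|\ge2\varepsilon$. Reaching accuracy $\varepsilon$ therefore requires

$$T>\frac1{29\eta a_*}\ge\frac{\Delta}{928\,\varepsilon^2\gamma_*a_*}\ge10^{-7}\,\frac{\beta\Delta k\sigma^2}{a_*^2\varepsilon^4}.\qquad∎$$

### A.5 Proof of Divergence of Adasum (Theorem 6)

**The distribution.** Let $N=k/2$ and $p=1/(4N)$, and let $K>1/p$ be large. A sample equals

$$g_\circ=\left(-\frac{N-80}{1-p},\ 0\right)$$

with probability $1-p$. It equals $\pm K(N,1)$ with probabilities $(p\pm1/K)/2$, and we call these two outcomes *large*. The mean is $\mu=(80,1)$.

Let $Y_j$ be the output of a subtree with $2^j$ leaves, and let $Q_j=\mathbb EP_{Y_j}$. The two children of a node are i.i.d., so

$$\mathbb EY_{j+1}=2(I-Q_j/2)\,\mathbb EY_j.$$

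**The matrices $Q_j$.** For $0\le j<n$, put $s_j=2^j/N\le1$. We distinguish three events in a subtree with $2^j$ leaves.

- *No large leaf.* This has probability at least $1-s_j/4$. Then $Y_j=g_\circ$ and $P_{Y_j}=\operatorname{diag}(1,0)$.
- *Exactly one large leaf.* This has probability in $[3s_j/16,\ s_j/4]$. The vector $\operatorname{Ada}(y,g_\circ)$ differs from $\operatorname{diag}(1/2,1)y$ by at most $\|g_\circ\|$. So $Y_j/K\to\pm(2^{-j}N,1)$ as $K\to\infty$, and the off-diagonal entry of $P_{Y_j}$ tends to $s_j/(1+s_j^2)\in[s_j/2,s_j]$.
- *At least two large leaves.* This has probability at most $s_j^2/32$. The off-diagonal entry of $P_{Y_j}$ is always at most $1/2$ in absolute value.

Thus $(Q_j)_{12}$ lies between $5s_j^2/64-o(1)$ and $17s_j^2/64+o(1)$. Fix $K$ so that it lies in $[s_j^2/16,\ s_j^2/3]$ for every $j<n$. The first event also gives $(Q_j)_{11}\ge1-s_j/4$ and $(Q_j)_{22}\le s_j/4$.

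Let $R_j$ be $I-Q_j/2$ with the signs of its off-diagonal entries reversed, that is, its conjugate by $\operatorname{diag}(1,-1)$. This matrix has nonnegative entries and operator norm at most $1$, and

$$(R_j)_{11}\le\frac12+\frac{s_j}8,\qquad 1-\frac{s_j}8\le(R_j)_{22}\le1,\qquad\frac{s_j^2}{32}\le(R_j)_{12}=(R_j)_{21}\le\frac{s_j^2}6.$$

With $R=R_{n-1}\cdots R_0$, we have

$$\langle\mu,\mathbb EY_n\rangle/k=6400R_{11}-80(R_{12}+R_{21})+R_{22}. \tag{15}$$

**The product.** Clearly $R_{22}\le1$ and $R_{21}\ge0$. Since $s_{n-1}=1$ and $\sum_{j<n-1}s_j<1$,

$$R_{12}\ge(R_{n-1})_{12}\prod_{j<n-1}(R_j)_{22}\ge\frac1{32}\cdot\frac78>\frac1{40}.$$

To bound $R_{11}$, write the first column of $R_{j-1}\cdots R_0$ as $(2^{-j}U_j,\ V_j/N)$, with $U_0=1$ and $V_0=0$. The bounds on the entries give

$$U_{j+1}\le(1+s_j/4)U_j+(s_j^3/3)V_j,\qquad V_{j+1}\le V_j+(s_j/6)U_j.$$

So $U_j+V_j$ grows by a factor of at most $1+5s_j/12$ at level $j$. As $\sum_js_j<2$, we get $U_n\le e^{5/6}<5/2$, and hence $R_{11}\le5/(2k)$. The right side of (15) is therefore at most $16000/k-1$, which is negative for $k\ge2^{14}$.

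**Divergence.** Identify $\mathbb R^2$ with $\mathbb C$. For a sample $g$ as above, $Z=g/\mu$ is bounded and has mean $1$. Use $Z\nabla L(w)=Zw/L(w)$ as the stochastic gradient. Adasum commutes with multiplication by a complex number, so

$$w_{t+1}=w_t\left(1-\frac{\gamma_tX_t}{L(w_t)}\right),$$

where the $X_t$ are independent copies of $Y_n/\mu$. They are bounded, and $c=-\operatorname{Re}\mathbb EX_t>0$ by the first part.

Suppose that $\gamma_t|X_t|\le1/2$ always. We use $\log|1-x|=-\operatorname{Re}x+O(|x|^2)$ and $L\ge1$. Because $\sum\gamma_t^2<\infty$, the remainders are summable and the centered linear terms form an $L^2$-bounded martingale. Hence

$$\log|w_t|-c\sum_{i<t}\frac{\gamma_i}{L(w_i)}$$

converges almost surely. If the sum stayed bounded, then $w_t$ would stay bounded, and $\sum\gamma_t=\infty$ would force the sum to diverge. So the sum diverges, and $|w_t|\to\infty$ almost surely. ∎
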